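# Random Finite Automata Are Hard to Learn under a Fixed Distribution of Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper shows that uniformly random finite automata are cryptographically hard to learn, even when the distribution of examples is efficiently samplable, known to the learner, and fixed before the automaton is drawn. There are three main results. Firstly, if local pseudorandom generators exist, there is one such distribution under which no polynomial-time learner has error tending to zero, except on a vanishing fraction of automata. Secondly, any weak pseudorandom function of logarithmic depth forces error $n^{-\gamma}$ on almost every $n$-state automaton, for any chosen $\gamma>0$. Thirdly, without any assumption, statistical query learning requires $2^{n^{\Omega(1)}}$ queries or equally fine tolerance. Under either assumption, automata with their natural prior are not U-learnable in the sense of Muggleton and Page. The proofs show that a random automaton can be programmed by someone who has never seen it. Fixed words make it evaluate a chosen formula on a uniform secret key, read from its own transition table.

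## 1 Introduction

Negative results in learning theory usually concern targets built by an adversary. Kearns and Valiant [12] showed that finite automata are as hard to learn as certain cryptosystems are to break. Daniely and Vardi [7] proved hardness even for uniformly distributed words. In both cases the automata are specially constructed, and the results say nothing about typical ones.

Muggleton and Page [15] introduced U-learnability to describe learning in typical cases. A target is drawn from a prior, examples come from a distribution that does not depend on the target, and time and error are averaged. They proved that even universal representations are learnable when the prior decays exponentially with description length. In their Section 4 they asked what happens for natural priors that decay more slowly, and whether the Kearns–Valiant method could give negative results. They also identified the difficulty: a cryptographic problem must remain hard on the distribution of keys that the prior dictates.

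If the prior may be designed freely, the connection with cryptography is well understood [5, 10]. In particular, some cryptographic assumption is necessary for hardness under samplable distributions. For automata, however, the natural prior is uniform on each size, and the evidence has suggested that it makes learning easy. Lang [13] learned random automata experimentally. Cheng [6] has recently given a polynomial-time algorithm that learns almost every automaton from labelled random words of a given length.

The closest negative result is due to Angluin, Eisenstat, Kontorovich and Reyzin [1]. It concerns random automata, but it applies only to statistical queries, and the distribution of examples is tailored to the automaton drawn. Giapitzakis et al. [8] prove a statistical query bound for uniform words, using a special family of semiautomata over a large alphabet. Neither result applies to U-learning under the uniform prior.

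We prove hardness against all polynomial-time learners, for almost every automaton over two letters, under a distribution of examples that depends only on the number of states. To our knowledge this is the first cryptographic lower bound in that setting. The key extracted from the automaton is exactly uniform, so no assumption about unusual key distributions is needed.

The proof has three steps. Fixed words first shrink the automaton to a small set of states, on which many further words act as independent random maps. Next, a group of these maps forms, with noticeable probability, a small computer with a secret key. Finally, the distribution of examples tries many independent groups, arranged so that the failed attempts reveal nothing about the keys of the successful ones. The shrinking words come from Nicaud's work on synchronisation [16]. That work bounds how many states survive, and we must also show that no surviving state becomes too likely. The computations use theorems of Maurer and Rhodes [14] and Barrington [4].

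Section 2 gives the model and assumptions. Section 3 proves the main results, and Section 4 describes what remains open. Section 5 gives quantitative and unconditional extensions. Section 6 concludes.

## 2 The model

### 2.1 Preliminaries

A *random automaton* $M$ has $n$ states, a fixed start state $q_0$, and alphabet $\{a,b\}$. Its $2n$ transitions are independent and uniform. Each state is accepting with probability $1/2$, independently of everything else. We write $qw$ for the state reached from $q$ on the word $w$, and compose all maps from left to right. A statement holds for *almost every* $M$ if its probability tends to 1 as $n\to\infty$.

Let $\pi$ be a distribution with finite support $Y$, and let $\mathrm{coll}(\pi)=\sum_y\pi(y)^2$. A *$\pi$-map* is a random map $Y\to Y$ whose values are drawn independently from $\pi$. We say that $\pi$ has *scale* $t$ if

$$|Y|\le t\ln^6 t\qquad\text{and}\qquad \mathrm{coll}(\pi)\le(\ln^6 t)/t .$$

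Intuitively, such a distribution is roughly uniform on roughly $t$ points.

### 2.2 Protocol for learning

An ensemble $(D_n)$ of distributions on words is *samplable* if a word can be drawn from $D_n$ in time polynomial in $n$. The ensemble is fixed first, and then $M$ is drawn. The learner receives $m$ independent words from $D_n$, labelled by $M$, and predicts the label of one more. We write $\mathrm{err}(M)$ for the probability, given $M$, that the prediction is wrong.

The learner may be randomised and non-uniform, may know $n$ and $D_n$, and may use any hypotheses. Its running time includes the prediction. With unlimited time, $O(n\log n/\epsilon)$ examples suffice for error $\epsilon$, so the obstacles below are computational.

### 2.3 Definition of U-learnability and assumptions

We need only the case of a single prior.

**Definition 1 U-learnability [15].** *Fix a prior over time-bounded targets and a family $G$ of example distributions, each with a numerical parameter. The pair is U-learnable if there are a learner and constants $c_1,c_2,c_3>0$ such that the following hold for every distribution in $G$.*

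**Time complexity.** *$\mathbb E[\mathrm{TIME}^{1/c_3}/\Lambda]\le c_1$, where $\Lambda$ is the sum of the target's time-bounds on the examples seen.*

**Correctness.** *Once $m$ exceeds a fixed polynomial in the parameter, the expected error is at most $c_1m^{-c_2}$.*

As is usual in average-case complexity, we take the time bound to be uniform in $m$ and in the distribution. Hypotheses must be evaluable in polynomial time.

A *keyed family* $F$ consists of functions $F_\kappa:X_k\to\{0,1\}$ for $\kappa\in\{0,1\}^k$, where uniform elements of the finite set $X_k$ can be drawn efficiently. Consider $m$ pairs $(x,F_\kappa(x))$, with one uniform $\kappa$ and independent uniform $x$. Let $\mathrm{adv}(F,m,S)$ be the largest advantage with which a circuit of size $S$ distinguishes these from $m$ pairs labelled by independent fair bits.

**Assumption 2 Local generators.** *For every $s$ there is a predicate $P:\{0,1\}^L\to\{0,1\}$ with the following property. Let $X_k$ be the set of $L$-tuples of distinct indices from $\{1,\dots,k\}$, and let $F_\kappa(x)=P(\kappa_{x_1},\dots,\kappa_{x_L})$. Then $\mathrm{adv}(F,k^s,S)\to0$ for every polynomial $S=S(k)$.*

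This is Goldreich's generator [9] with polynomial stretch, for which candidate predicates are given in [2]. The assumption of [7] is the variant with constant advantage and uniform adversaries.

Call $F$ *shallow* if, given $x$, one can construct in polynomial time a formula of fan-in two and depth $O(\log k)$ for the function $\kappa\mapsto F_\kappa(x)$.

**Assumption 3 Shallow weak pseudorandom functions.** *There is a shallow family $F$ with $\mathrm{adv}(F,S,S)=k^{-\omega(1)}$ for every polynomial $S=S(k)$.*

For example, a rounded inner product is such a family if learning with errors is hard for circuits at a superpolynomial ratio of modulus to noise [3].

## 3 Results for random automata

We begin with a bound on random maps that is used throughout. In this section $n$ is always sufficiently large.

**Lemma 4 (Contraction Bound)** *Let $\pi$ have support $Y$ and $\mathrm{coll}(\pi)=\sigma^2$. Let $g$ be a $\pi$-map and $N\ge2|Y|$. Given $g$, let $\pi'$ be the law of $Xg^N$ for $X\sim\pi$. Its support is the set of cyclic points of $g$, and the following hold.*

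1. *The expected number of cyclic points is $O(\sqrt{|Y|})$, and the expected number of cycles is at most $1+\ln|Y|$.*
2. *$\mathbb E\,\mathrm{coll}(\pi')\le\sigma(4+2\ln|Y|)$.*
3. *If $\pi$ has scale $t$, then $\pi'$ has scale $\sqrt t$ with probability $1-O(1/\ln^2t)$.*

**Proof:** The map $g^N$ sends every point to a cyclic point and permutes the cyclic points. This identifies the support.

Let $d_\ell$ be the probability that $\ell$ independent draws from $\pi$ are distinct. The expected number of points on cycles of length $\ell$ is exactly $d_\ell$. By Maclaurin's inequality, $d_\ell$ is largest for uniform $\pi$, so $d_\ell\le e^{-\ell(\ell-1)/(2|Y|)}$. Summing $d_\ell$ and $d_\ell/\ell$ gives part 1.

For part 2, let $X,X'$ be independent draws from $\pi$. We must bound $\Pr[Xg^N=X'g^N]$. Expose the orbit $B$ of $X$, and let $\ell$ be the length of its cycle. For $0\le i<|Y|$ put

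$$B_i=\{y\in B: yg^{N-i}=Xg^N\}.$$

The point $yg^{N-i}$ lies on the cycle, so any $\ell$ consecutive sets $B_i$ are disjoint. A collision requires that, for some $i$, the orbit of $X'$ first enters $B$ at time $i$ and does so in $B_i$. Until then that orbit consists of fresh draws from $\pi$. The conditional probability of a collision is therefore at most

$$\sum_i(1-\pi(B))^i\,\pi(B_i)\le\frac{\pi(B)}{1-(1-\pi(B))^\ell}\le\pi(B)+\frac1\ell ,$$

where the last step uses $(1-x)^\ell\le1/(1+\ell x)$.

The orbit of $X$ is distributed as an independent sequence $X_0,X_1,\dots$ from $\pi$, stopped at its first repetition. By symmetry, $\ell$ is uniform on $\{1,\dots,|B|\}$ given $|B|$. A union bound gives $\Pr[|B|\le r]\le r^2\sigma^2$. Hence

$$\mathbb E\frac1\ell\le(1+\ln|Y|)\,\mathbb E\frac1{|B|}\le(1+\ln|Y|)\int_0^\infty\min(1,\sigma^2/x^2)\,dx=2\sigma(1+\ln|Y|).$$

Next put $m_i=\pi(\{X_0,\dots,X_{i-1}\})$. Expanding the square gives

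$$\pi(B)^2\le\sigma^2+2\sum_{i\ge1}\mathbf 1[|B|\ge i]\,m_i\,\pi(X_i).$$

Here $\pi(X_i)$ has mean $\sigma^2$ and is independent of the preceding factors. Also $\mathbb E(\mathbf 1[|B|\ge i]\,m_i)=\Pr[|B|=i]$. Thus $\mathbb E\,\pi(B)^2\le3\sigma^2$, so $\mathbb E\,\pi(B)\le2\sigma$. This proves part 2.

At scale $t$, the expected support size of $\pi'$ is $O(\sqrt t\ln^3t)$ and its expected collision probability is $O(t^{-1/2}\ln^4t)$. Part 3 follows from Markov's inequality. □

**Definition 5 (Ideal Automaton)** *Fix a distribution $\pi$ of scale $n^{1/4}$ with support $Y$, a start point $y_0\in Y$, and an accepting set whose $\pi$-mass lies in $[1/3,2/3]$. The ideal automaton has $J=\lfloor n^{1/5}\rfloor$ input symbols, which act on $Y$ as independent $\pi$-maps.*

**Lemma 6 (Translation)** *Put $e=a^{2n}(ba^{2n})^{2n}$. Translate a word in the $J$ symbols by replacing symbol $j$ with $b^{j+1}e$ and prefixing $e$. A random automaton can be coupled with a mixture of ideal automata so that, with probability $1-o(1)$, every word has the same label as its translation.*

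**Proof:** Expose the $a$-transitions. Let $Y_1$ be the set of cyclic points of $a$, and let $\pi_1$ be the law of $Ua^{2n}$ for a uniform state $U$. Now expose the $b$-transitions out of $Y_1$. The word $g=ba^{2n}$ acts on $Y_1$ as a $\pi_1$-map.

The action of $e$ on every state is now determined. Let $\pi$ be the law of $Ue$. Its support $Y$ is the set of cyclic points of $g$. By Lemma 4, with probability $1-o(1)$ the distributions $\pi_1$ and $\pi$ have scales $n^{1/2}$ and $n^{1/4}$.

The states $yb$, for $y\in Y$, are distinct because $g$ permutes $Y$. As in [16], they are likely to avoid $Y_1$. To see this, condition on $a$ and put $\nu(z)=\Pr[U\in Y_1,\ Ua^{2n}=z]$. The probability that given distinct points $z_1,\dots,z_\ell$ form a $g$-cycle in that order, with $z_\ell b\in Y_1$, is $\nu(z_1)\pi_1(z_2)\cdots\pi_1(z_\ell)$. Summing as in Lemma 4,

$$\mathbb E\,|Yb\cap Y_1|\le\frac{|Y_1|}{n}\cdot O(\sqrt{|Y_1|})\le n^{-1/4+o(1)} .$$

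Suppose that $Yb\cap Y_1$ is empty, and expose $yb^2,\dots,yb^{J+1}$ for each $y\in Y$. These states can be coupled with independent uniform draws until a draw falls in $Y_1$, in $Yb$, or on an earlier draw. The probability that this happens is at most

$$|Y|J\,\bigl(|Y_1|+|Y|(J+1)\bigr)/n\le n^{-1/20+o(1)} .$$

Applying $e$ to independent uniform draws gives independent $\pi$-maps. Take $y_0=q_0e$. Finally, the accepting set is independent of the transitions, and its $\pi$-mass has mean $1/2$ and variance $\mathrm{coll}(\pi)/4=o(1)$. □

It therefore suffices to prove lower bounds for the ideal automaton, uniformly in $\pi$, $y_0$ and the accepting set. Translation multiplies lengths by $O(n^2)$.

**Lemma 7 (Descent)** *There is an absolute constant $T_0$ such that the following holds for $T_0\le T\le n^{1/4}$. From $n$ and $T$ one can construct a number $t\in[T,T^2)$ and a word $\omega$, of length less than $n$, in $O(\log\log n)$ symbols. With probability at least $1/2$, the law $\pi_\omega$ of $X\omega$, for $X\sim\pi$, has scale $t$. Conditional on the symbols in $\omega$, the words $h\omega$, for all other symbols $h$, act as independent $\pi_\omega$-maps on the support $Y_\omega$ of $\pi_\omega$.*

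**Proof:** The last statement holds for any word $\omega$, since the values of the other symbols are independent draws from $\pi$.

Put $t_i=n^{2^{-i}/4}$ and $N_i=\lceil2t_i\ln^6t_i\rceil$. Choose $r$ with $t_r\in[T,T^2)$. Using distinct symbols $g_i$, let $\omega_0$ be empty and let

$$\omega_{i+1}=\omega_i(g_i\omega_i)^{N_i}.$$

Take $\omega=\omega_r$ and $t=t_r$. Apply Lemma 4 to each $\pi_{\omega_i}$-map $g_i\omega_i$ in turn. The total probability of failure is $\sum_{i<r}O(1/\ln^2t_i)=O(1/\ln^2T_0)$. For large $T_0$ this is at most $1/2$, and also $|\omega|+1=\prod_{i<r}(N_i+1)\le\prod_{i<r}t_i^2\le n$. □

We call $h\omega$ a *reduced symbol*. We take $T_0$ large enough that a distribution of scale at least $T_0$ gives no point mass above $1/10$.

**Definition 8 (Program)** *A program for $F$ with rate $\rho$ is a collection of words $w_x$, $x\in X_k$, chosen without knowledge of the ideal automaton, with the following property. For every permitted $\pi$, $y_0$ and accepting set, there are a view $V$ and a key $\kappa\in\{0,1\}^k$, both functions of the actions of the program's symbols and of auxiliary coins, such that:*

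1. *$\kappa$ is uniform and independent of $V$;*
2. *$V$ determines a set $A\subseteq X_k$ of live inputs, recognised by a circuit of size polynomial in $k$, and $\mathbb E\,|A|/|X_k|\ge\rho$;*
3. *the label of $w_x$ is $F_\kappa(x)$ if $x\in A$, and is determined by $V$ and $x$ otherwise.*

The third condition says that an input on which the program fails reveals nothing about the key. Each program below has an event called *success*. Outside that event we always take $A$ empty, let $V$ record the actions of all the program's symbols, and draw $\kappa$ from auxiliary coins. The conditions then need checking only on success.

**Lemma 9 (Programs Force Errors)** *Take $R$ copies of a program for $F$ with rate $\rho$, on disjoint sets of symbols, with $k\le n$. Suppose a polynomial-time sampler, with probability $\lambda$, chooses a uniform copy and a uniform $x$ and outputs that copy's $w_x$. Otherwise it outputs a word using none of these symbols. For a learner with $m$ examples and running time $S\ge m$, put $\delta=\mathrm{adv}(F,2m+2,\mathrm{poly}(n,S))$. Then its error is at least $\lambda\rho/5$, except with probability*

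$$\frac4{R\rho}+\frac{20\sqrt\delta}{\rho}$$

*over the ideal automaton.*

**Proof:** Let $\mu_i$ be the fraction of inputs that are live for copy $i$. Given the automaton, let $\epsilon_i$ be the probability that a test word from copy $i$ is live and is misclassified. The error is at least $\lambda$ times the average of the $\epsilon_i$.

Fix $i$. Condition on the view of copy $i$ and on all symbols outside it, so that its key remains uniform. We build a distinguisher whose advice is this information, together with one choice of the symbols of copy $i$ consistent with the view.

The distinguisher runs the sampler $m$ times. Whenever copy $i$ is chosen, it takes $x$ from its next challenge pair. It uses the challenge bit as the label if $x$ is live, and computes every other label from its advice. It then takes a further challenge pair $(x,l)$ and runs the learner on the test word $w_x$ of copy $i$. It sets $\xi=0$ if $x$ is not live. Otherwise it sets $\xi=1$ if the prediction equals $l$, and $\xi=-1$ if not. It repeats the whole experiment with fresh pairs to obtain $\xi'$, and accepts with probability $(1+\xi\xi')/2$.

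For independent challenge bits, $\mathbb E\,\xi\xi'=0$. For bits produced by $F_\kappa$ the simulation is exact, and the two experiments are independent given $\kappa$. In that case $\mathbb E\,\xi\xi'=\mathbb E(\mu_i-2\epsilon_i)^2$. This quantity is therefore at most $2\delta$, and so $\mathbb E|\epsilon_i-\mu_i/2|\le\sqrt\delta$.

By Markov's inequality, the average of $|\epsilon_i-\mu_i/2|$ is at most $\rho/20$ except with probability $20\sqrt\delta/\rho$. The $\mu_i$ are independent, lie in $[0,1]$, and have a common mean of at least $\rho$. By Chebyshev's inequality their average is at least $\rho/2$ except with probability $4/(R\rho)$. When both bounds hold, the average of the $\epsilon_i$ is at least $\rho/4-\rho/20=\rho/5$. □

**Theorem 10 The error cannot tend to zero.** *There is a samplable ensemble $(D_n)$, on words of length $O(n^4)$, for which Assumption 2 implies the following. For every $c$ there is an $\epsilon>0$ such that every polynomial-time learner using at most $n^c$ examples has $\mathrm{err}(M)\ge\epsilon$ for almost every $M$.*

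**Proof:** For each predicate $P$ of $L$ variables we construct a program whose rate is independent of $n$ and $k$. We then combine the programs and check time complexity and correctness.

**Construction.** We need two formal words, whose variables stand for maps on $\{1,\dots,5\}$ and whose constants are elements of $S_5$.

The first is $Q_P(G_1,\dots,G_L)$. When all the $G_j$ are permutations, it equals the cycle $(1\,2\,3)$ if $P$ is true of their parities, and the identity otherwise. To obtain it we use the theorem of Maurer and Rhodes [14]: for a finite non-abelian simple group $\Gamma$, every function $\Gamma^d\to\Gamma$ is a product of variables and constants. A permutation $G\in S_5$ is determined by the elements $G^{-1}\phi G=G^{59}\phi G$ of $A_5$, for $\phi\in A_5$, because the centraliser of $A_5$ in $S_5$ is trivial. The theorem with $\Gamma=A_5$ and $d=60L$ therefore gives $Q_P$.

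The second is an *eraser* $E(G)$, which is the identity if $G$ is a permutation and a constant map otherwise. For any fixed non-injective $G$, some product of terms $\phi G^{60}\phi^{-1}$ is constant. Indeed, while the current image has two points, choose $\phi$ to carry them to a pair merged by $G^{60}$. Regard each such product as a word in the variable $G$, and concatenate these words over all non-injective maps. The result has a constant factor when $G$ is non-injective. When $G$ is a permutation, every factor is the identity.

Apply Lemma 7 with $T=T_0$. Take reduced symbols $s$, $h_1,\dots,h_k$, and $c_\phi$ for each $\phi\in S_5$. Take one further symbol $o$, not reduced. Write $G_j=h_jc_{\mathrm{id}}$ and replace each constant $\phi$ by $c_\phi$. The program is

$$w_x=\omega\,s\;Q_P(G_{x_1},\dots,G_{x_L})\;E(G_{x_1})\cdots E(G_{x_L})\;o .$$

Enumerate all predicates as $P_1,P_2,\dots$, where $P_j$ has at most $j$ variables, and put $k=\lfloor n^{1/6}\rfloor$. Figure 1 gives the sampler. All copies of all programs use disjoint symbols.

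> **The sampling algorithm for $D_n$**
>
> 1. Spend $n$ steps finding $Q_{P_1},Q_{P_2},\dots$ by exhaustive search. Let $j(n)$ be the number found, capped at $\lfloor\ln n\rfloor$.
> 2. Choose $j\le j(n)$ with probability $2^{-j}$, giving the remaining probability to $j=1$.
> 3. Choose uniformly one of $\lceil\ln n\rceil$ copies of the program for $P_j$, and an input $x$.
> 4. Output the translation of that copy's $w_x$.

Figure 1: The sampler for Theorem 10

**Time complexity.** The sampler uses $O(k\ln^2n)\le J$ symbols. Each word contains $O(n)$ reduced symbols, so its translation has length $O(n^4)$ and is produced in polynomial time. Also $j(n)\to\infty$.

**Correctness.** Consider one program, and suppose that $\pi_\omega$ has scale $t$. Then $|Y_\omega|\le K$ for an absolute constant $K$. Put $\theta=1/(2K)$. Points of mass below $\theta$ carry less than half the mass, and no point has mass above $1/10$. So we can choose a set $W$ of five points of mass at least $\theta$. Name them $1,\dots,5$. Let $\bar y=y$ for $y\in W$, and $\bar y=1$ for other $y\in Y_\omega$.

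Success means that $\pi_\omega$ has scale $t$ and that:

- $ys=1$ and $yc_\phi=\bar y\phi$ for all $y\in Y_\omega$ and all $\phi$;
- $1o$ is rejecting and $2o$ is accepting.

Its probability is at least $\frac12\cdot\theta^{121K}\cdot\frac29$, and it does not involve the actions of the $h_j$.

Condition on all the other symbols, and assume success. The $G_j$ act on $W$ as independent maps, with independent values from one distribution that gives each point mass at least $\theta$. Call $j$ *good* if $G_j$ permutes $W$. This has probability at least $\theta^5$. All permutations are equally likely, so a good $G_j$ is uniform on $S_5$.

Let $\kappa_j$ be the parity of $G_j$ for good $j$, and an auxiliary fair bit otherwise. Let $V$ record success, the labels of $1o,\dots,5o$, the set of good indices, and the maps $G_j$ on $W$ for the other indices. Then $\kappa$ is uniform given $V$.

Call $x$ live if all its indices are good. For live $x$ the erasers do nothing, and the label of $w_x$ is $F_\kappa(x)$. For any other $x$, the last eraser with a bad index is a constant map determined by $V$, and all later erasers are the identity. The label is then determined by $V$ and $x$. We have a program of rate $\rho=\theta^{121K+5L}/9$.

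Given $c$, let $P_j$ be the predicate supplied by Assumption 2 for the exponent $6c+1$. For large $n$ we have $j\le j(n)$ and $2n^c+2\le k^{6c+1}$. Apply Lemma 9 with $\lambda\ge2^{-j}$, $R=\lceil\ln n\rceil$ and $\delta=o(1)$, and then Lemma 6. The theorem follows with $\epsilon=2^{-j}\rho/5$. □

The rate of this program falls exponentially with the number of key bits read, since each read may destroy the state of the computation. The next program keeps that state in points which reading cannot disturb.

**Lemma 11 (Programs for Shallow Families)** *Let $F$ be shallow, and let $k$ be sufficiently large with $k\le n^{1/20}$. Then $F$ has a program of rate $k^{-3000}$ on $O(\log\log n)$ symbols, whose words can be constructed in polynomial time.*

**Proof:** Apply Lemma 7 with $T=k^5$, and suppose that $\pi_\omega$ has scale $t$, where $k^5\le t<k^{10}$. In this proof we write $\pi,Y$ for $\pi_\omega,Y_\omega$, and put $N=\lceil t\ln^6t\rceil\ge|Y|$.

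**Work points.** Let $Y^*=\{y:\pi(y)\ge t^{-3}\}$. Its complement has mass at most $t^{-2}\ln^6t$, and Cauchy–Schwarz gives $|Y^*|\ge t/(4\ln^6t)$. Let $W$ consist of the twelve lightest points of $Y^*$, named

$$1,\dots,5,\qquad 1',\dots,5',\qquad p,\ q .$$

Each has mass at most $2/|Y^*|$. Put $Z=Y^*\setminus W$. For large $t$ we have $\pi(Z)\ge1-25/|Y^*|$, and hence

$$\pi(Z)^{|Z|}\ge e^{-26}.\tag{1}$$

A reduced symbol therefore maps $Z$ into $Z$ with probability at least $e^{-26}$. Given that it does, it acts on $Z$ as a $\pi_Z$-map, where $\pi_Z=\pi(\cdot\mid Z)$.

**The key.** Take reduced symbols $v,h$, and require that both map $Z$ into $Z$. Let $\nu$ be the law of $yv^{2N}$ for $y\sim\pi_Z$. Require also that $v$ has at most $\ln^2t$ cycles in $Z$ and that $\mathrm{coll}(\nu)\le t^{-0.49}$. By Lemma 4 and Markov's inequality, this has conditional probability at least $1/2$.

Some cycle $C$ of $v$ then has $\nu(C)\ge1/\ln^2t$. By Cauchy–Schwarz, $|C|\ge t^{0.48}\ge2k^2$. Choose $z_0\in C$ as a function of $v$, and put $z_i=z_0v^i$.

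For $y\in Z$, let $\tau(y)$ be the least $j\ge0$ with $yv^j=z_0$, or $\infty$ if there is none. A finite value is less than $N$. Points with the same finite value have the same image under $v^{2N}$. So for independent $y,y'\sim\pi_Z$,

$$\Pr[\tau(y)\ne\tau(y')]\ge\nu(C)-\mathrm{coll}(\nu)\ge\frac1{2\ln^2t}.$$

The points $z_i$, for $0\le i<2k^2$, are distinct. Given $v$, the values $\tau_i=\tau(z_ih)$ are therefore independent and identically distributed. Divide the $k^2$ pairs $(\tau_{2i},\tau_{2i+1})$ into $k$ blocks of $k$ pairs. Require that every block contains an unequal pair. This fails with probability at most $k\exp(-k/(2\ln^2t))\le1/2$. Following von Neumann's method for removing bias [17], define

$$\kappa_j=\bigoplus_{i\text{ in block }j}\mathbf 1[\tau_{2i}<\tau_{2i+1}].$$

**The machine.** Take further reduced symbols $c_1,c_2,c_3,s,f,d,u$, and one symbol $o$ that is not reduced. Success means that all the preceding requirements hold, together with the following.

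1. On $W$, the symbols $c_1,c_2,c_3$ act as three fixed generators of the monoid of all maps $W\to W$. Two generators of the symmetric group and a map of rank eleven suffice.
2. The symbols $v,h,d,u$ fix every point of $W$.
3. The symbol $f$ sends $p$ to $z_0$ and fixes the rest of $W$.
4. The symbol $d$ sends $z_0$ to $q$ and the rest of $Z$ into $Z$.
5. The symbol $u$ sends $Z$ into $Z\cup\{p\}$ and has no cycle in $Z$.
6. We have $y_0\omega s=1$, the point $1o$ is rejecting, and $2o$ is accepting.

These conditions prescribe 98 individual values of reduced symbols, each of probability at least $t^{-3}$. Condition 5 says that $u$ forms a tree on $Z\cup\{p\}$ rooted at $p$. By the weighted form of Cayley's formula and (1), its probability is

$$\pi(p)\,\pi(Z\cup\{p\})^{|Z|-1}\ge t^{-3}e^{-26}.$$

Each remaining requirement has conditional probability bounded below by a constant. Values of different symbols, and values of one symbol at different points, are independent. Success thus has probability $\Omega(t^{-297})\ge k^{-3000}$.

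Exchange the values of $h$ at the two points that give the first unequal pair of block $j$. This is a probability-preserving involution on the event of success. It flips $\kappa_j$ and no other key bit. Hence $\kappa$ is uniform given success.

**The computation.** Assume success. For $0\le i<2k^2$ and $0\le j<N$, let $\beta(i,j)$ be the truth value of $z_ihv^j=z_0$, and put

$$\mathrm{Read}(i,j)=f\,v^i\,h\,v^j\,d\,u^N .$$

This word sends $p$ to $q$ if $\beta(i,j)$ is true, and to $p$ otherwise. It fixes every other point of $W$.

The inequality $\tau_{2i}<\tau_{2i+1}$ is equivalent to

$$\bigvee_{j<N}\Bigl(\beta(2i,j)\wedge\bigwedge_{j'\le j}\neg\beta(2i+1,j')\Bigr).$$

Thus $F_\kappa(x)$ has an efficiently constructible formula of depth $O(\log k)$ in the bits $\beta(i,j)$. Barrington's theorem [4] converts a formula of depth $D$ into a width-five branching program of length at most $4^D$. We may arrange that, started at 1, it ends at 2 if the formula is true and at 1 otherwise.

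A step of this branching program reads a bit $\beta(i,j)$ and applies one of two permutations $\phi_0,\phi_1$. To simulate the step, do the following for $l=1,\dots,5$ in turn:

1. Send $l$ to $p$.
2. Apply $\mathrm{Read}(i,j)$.
3. Send $p$ to $(l\phi_0)'$ and $q$ to $(l\phi_1)'$.

Then send each $l'$ to $l$. Every "send" fixes the other points of $W$ and is a fixed word in $c_1,c_2,c_3$. A computation at $l$ moves only in round $l$ and in the final renaming, so the simulation is correct.

Let $w_x$ be $\omega s$, followed by the simulated steps, followed by $o$. This word depends only on $n$, $k$ and $x$, and can be constructed in polynomial time. On success its label is $F_\kappa(x)$ for every $x$. In that case let $V$ record only the fact of success, and let $A=X_k$. □

**Theorem 12 Hardness from any shallow pseudorandom function.** *Under Assumption 3, for every $\gamma>0$ there is a samplable ensemble $(D_n)$ such that every polynomial-time learner has $\mathrm{err}(M)\ge n^{-\gamma}$ for almost every $M$.*

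**Proof:** We may assume $\gamma\le1/10$. Put $k=\lfloor n^{\gamma/4000}\rfloor$ and $R=\lfloor n^{1/6}\rfloor$. Take $R$ disjoint copies of the program of Lemma 11, which together use fewer than $J$ symbols. Let $D_n$ translate $w_x$ for a uniform copy and a uniform $x$.

The rate is $\rho=k^{-3000}\ge n^{-3\gamma/4}$, so $R\rho\to\infty$. Since $n$ is polynomial in $k$, the advantage $\delta$ in Lemma 9 is $k^{-\omega(1)}$. Lemmas 9 and 6 give error at least $\rho/5\ge n^{-\gamma}$ for almost every $M$. □

**Corollary 13 Random automata are not U-learnable.** *Make either Assumption 2 or Assumption 3. Let the prior choose $n$ with probability $p_n\ge n^{-O(1)}$, and then a random $n$-state automaton, with a time-bound polynomial in $n$ and the word length. Let $G$ contain the distributions $D_n$ of the corresponding theorem, with parameters $n^{O(1)}$, taking $\gamma=1/10$ in Theorem 12. Then the pair is not U-learnable, with any efficiently evaluable class of hypotheses.*

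**Proof:** Run a supposed U-learner on $D_n$. Choose $m$ polynomial in $n/p_n$, and large enough that the correctness condition applies and $c_1m^{-c_2}\le p_n/n$. Conditional on the target having $n$ states, the expected error is at most $1/n$.

On these targets $\Lambda\le\Lambda_0$ for some $\Lambda_0$ polynomial in $n$ and $m$. Stop the learner after $(n\Lambda_0/p_n)^{c_3}$ steps. By Markov's inequality, this changes its output with conditional probability at most $c_1/n$. We obtain a learner with running time polynomial in $n/p_n$ and with $\mathbb E\,\mathrm{err}(M)=O(1/n)$. This contradicts the corresponding theorem. □

**Example 14 A prior over simple logic programs.** *Represent each state $q$ by a predicate, each transition by a clause such as $q([a|X])\leftarrow q'(X)$, and each accepting state by a fact $q([\,])$. These logic programs are deterministic, define regular languages, and run in linear time. All three properties are suggested in [15] as natural biases. By Corollary 13, a prior can enforce all three, be uniform on each size, and still fail to be U-learnable.*

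## 4 Directions for Further Research

The constant $\epsilon$ in Theorem 10 is very small and depends on the exponent $c$. We have not excluded a learner that reaches each fixed error $\epsilon$ in time $n^{f(\epsilon)}$, nor one that always does somewhat better than guessing. The limitation comes from the rates of our programs. To rule out weak learning by this method, one would need fixed words that preserve the state of a long computation with probability tending to 1.

Our distributions also use long, highly repetitive words. Together with [6], the results show that the learnability of random automata depends on the distribution of examples even when it carries no information about the target. It would be useful to know which properties of that distribution decide the matter.

## 5 Extensions

### 5.1 Rapidly decaying priors

The positive theorem of [15] assumes exponential decay of the prior. Under a quantitative form of Assumption 3, stretched-exponential decay is not sufficient.

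**Theorem 15** *Suppose some shallow $F$ has $\mathrm{adv}(F,2^{k^\alpha},2^{k^\alpha})\le2^{-k^\alpha}$ for a constant $\alpha>0$ and all large $k$.*

1. *For every $\gamma>0$ there is an $\eta>0$ such that Theorem 12 holds for learners running in time $2^{n^\eta}$.*
2. *For some $\eta>0$, Corollary 13 holds whenever $p_n\ge2^{-n^{\eta/2}}$ for large $n$.*
3. *There is a samplable ensemble under which every polynomial-time learner has error at least $(\ln n)^{-O(1/\alpha)}$ on almost every automaton.*

**Proof:** For part 1, take $\gamma\le1/10$ and $\eta<\alpha\gamma/4000$ in the proof of Theorem 12. The distinguisher of Lemma 9 then has size below $2^{k^\alpha}$. For part 2, use the same $\eta$ with $\gamma=1/10$. The learner built in Corollary 13 runs in time $2^{O(n^{\eta/2})}$, contradicting part 1. For part 3, repeat the proof of Theorem 12 with $k=\lceil(\ln n)^{2/\alpha}\rceil$. Then $2^{k^\alpha}$ is superpolynomial in $n$, and the error is at least $k^{-3000}/5$. □

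### 5.2 Statistical queries

A statistical query [11] is a function $\psi(w,l)\in[-1,1]$ of a word and its label. The oracle may answer with any value within a given tolerance of its expectation. For such learners no assumption is needed.

**Theorem 16** *For every $\gamma>0$ there are an $\eta>0$ and a samplable ensemble $(D_n)$ with the following property. For any learner making at most $2^{n^\eta}$ queries of tolerance at least $2^{-n^\eta}$, there is a valid oracle for which its hypothesis has error at least $n^{-\gamma}$, with probability $1-o(1)$ over $M$ and the learner's coins.*

**Proof:** Use the ensemble of Theorem 12 with $X_k=\{0,1\}^k$ and $F_\kappa(x)=\langle\kappa,x\rangle\bmod2$. Choose $\eta$ so that $n^\eta\le k/4$ for large $n$. We follow the standard argument for parities [11].

Work in the ideal automaton, and condition on the learner's coins and all the views. The keys $\kappa^{(i)}$ of the successful copies are uniform. As in Lemma 9, with probability $1-o(1)$ these copies form a fraction at least $\rho/2$ of all copies.

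Define the *reference value* of a query by replacing the labels in successful copies with fair bits. This value is determined by the views. Write $w_{i,x}$ for the words of copy $i$, and put $\psi_i(x)=(\psi(w_{i,x},0)-\psi(w_{i,x},1))/2$. The true value differs from the reference value by

$$\frac1R\sum_{i\text{ successful}}\mathbb E_x\Bigl[\psi_i(x)(-1)^{\langle\kappa^{(i)},x\rangle}\Bigr].$$

By Parseval's identity and convexity, this difference has mean square at most $2^{-k}$. It exceeds $2^{-k/4}$ in absolute value with probability at most $2^{-k/2}$.

Run the learner on reference values, and count the error of its final hypothesis as one more query. These at most $2^{k/4}+1$ queries do not depend on the keys. With probability $1-o(1)$, every reference value is within $2^{-k/4}$ of the truth, so all the answers are valid. In the remaining cases let the oracle answer exactly. The reference value of the final error is at least $\rho/4$. The true error is therefore at least $\rho/4-2^{-k/4}\ge n^{-\gamma}$ with probability $1-o(1)$. Lemma 6 completes the proof. □

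## 6 Conclusion

One reason for introducing priors into learning theory was the hope that cryptographic hardness belongs only to rare, contrived targets. For finite automata this is not so. Almost every automaton contains small computers with secret keys, and one fixed distribution of words operates them without knowing the transition table. Under either assumption of Section 2.3, a positive U-learnability result for uniformly random automata with a polynomially decaying prior on size must restrict the distribution of examples.
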